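# Deciding Whether Local Sensing Helps: A Dichotomy for Finite Deterministic Systems with Markov Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite deterministic transition system must satisfy a Linear Temporal Logic formula while minimizing its expected average penalty per surveillance cycle. Each state carries either the constant penalty 1 or an independent copy of a fixed finite ergodic Markov chain with rational data. We ask whether a controller that senses nearby penalties can do strictly better than every controller that ignores them. For every such chain and every positive visibility range, this question is decidable if and only if a computable quotient of the chain forgets its initial state in finitely many steps. For every nonsingular chain it is undecidable even when surveillance is the only requirement and the input is a single transition weight. This covers the penalty model of Svoreňová, Černá and Belta at every rate.

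## I. Introduction

Linear Temporal Logic (LTL) is a convenient language for persistent robotic missions. For a finite deterministic system, automata-based methods produce a run that satisfies a given formula [3]. If the states also carry fixed costs, optimizing the long-run cost among such runs is a problem about cycles in a graph.

Svoreňová, Černá and Belta [1] let the costs be random, time-varying penalties that the robot senses within a limited range. They compute an optimal offline strategy and improve it online by a receding horizon rule. In their simulations, the online strategy stays below the offline optimum. The journal version [2] allows Markov chain penalties and gives no optimality guarantee for the online strategy. This leaves a basic question: given the system, can one tell whether the sensor is of any long-run use?

In this paper, we answer the question for systems in which each penalty is either the constant 1 or an independent copy of one finite ergodic rational chain $P$. We merge the values of $P$ that are interchangeable for predicting later penalties. We call $P$ *forgetful* if the merged chain becomes exactly stationary after finitely many steps. For each fixed $P$ and each fixed positive visibility range, we prove the following.

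- If $P$ is forgetful, it is decidable whether sensing helps (Theorem 1).
- Otherwise it is undecidable, even for one formula and a family of systems that differ in one weight (Theorem 2).
- If $P$ is nonsingular, undecidability needs no constraint beyond surveillance itself (Theorem 3).

The closest earlier results concern partially observable Markov decision processes (POMDPs). Their long-run value cannot be approximated in general [4]. Approximation becomes possible under ergodicity or revelation assumptions [5]–[7], but Chatterjee, Lurie, Saona and Ziliotto [5] show that exact comparison with a threshold stays undecidable under ergodicity. Choosing observations under a budget is also undecidable [8]. These lower bounds encode the instance in hidden dynamics that the controller drives. Here the hidden dynamics is prescribed in advance, its components are independent, and the controller cannot influence them. For models with independent components, PSPACE-hardness is known for restless bandits [9] and for the Canadian traveller problem [10]. We know of no earlier classification of the individual chains that cause undecidability.

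Our reduction stores a computation in the ages of the robot's observations, and it borrows several ideas. The encoding of counters in one integer follows Minsky and Conway [12], [13]. Additive relations between clocks, and their enforcement through costs, come from timed automata and timed games [14], [15]. We also use proper scoring rules [16], von Neumann's observation that permuted outcomes of a biased coin are equally likely [17], and a finite version of the functional characterization of probabilistic bisimulation [18]. The main difficulty is to build all of these from an arbitrary given chain, in a system where the controller chooses every move.

Sec. II fixes notation and Sec. III states the problem. The theorems are proved in Sec. IV and discussed in Sec. V. Sec. VI applies them to concrete chains.

## II. Preliminaries

**Definition 1.** A *transition system* (TS) is a tuple $\mathcal T=(S,T,AP,L,w)$ with an initial state. Here $S$ is finite, $T\subseteq S\times S$ gives each state a successor, $L:S\to2^{AP}$ is a labeling, and $w$ assigns a positive integer weight to each transition. The weight is the time that the transition takes.

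We use LTL with the operators $\mathbf X,\mathbf U,\mathbf G,\mathbf F$ [3]. Every formula can be translated effectively into a deterministic Muller automaton. Acceptance by such an automaton depends only on the set of states visited infinitely often [19].

**Definition 2.** A *penalty chain* is an irreducible aperiodic rational stochastic matrix $P$ on a finite set $X\subseteq\mathbb Q\cap[0,1]$ with $|X|\ge2$. Its stationary distribution is $\pi$, its mean is $\mu=\sum_x\pi(x)x$, and its *forecast* is the function $m(x)=\sum_{x'}P(x,x')x'$.

For a function $\psi$ on $X$, we write $\pi(\psi)$ for its stationary mean. A partition of $X$ is a *lumping* if, for every block $B$, the probability $P(x,B)$ depends only on the block of $x$. The blocks then form a Markov chain [20].

**Definition 3.** The *forecast quotient* $\bar P$ is the chain on the blocks of the coarsest lumping on whose blocks $m$ is constant. The chain $P$ is *forgetful* if some power of $\bar P$ has all rows equal.

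The quotient is computed by partition refinement, starting from the level sets of $m$. Its stationary distribution is denoted by $\bar\pi$. From now on, "block" refers to this quotient. A *block function* is a function on $X$ that is constant on blocks.

We use two standard facts. The first follows from Azuma's inequality and the Borel–Cantelli lemma. If $Z_1,Z_2,\dots$ are uniformly bounded and adapted to a filtration $(\mathcal F_j)$, then

$$E(Z_j\mid\mathcal F_{j-1})\ge z\ \text{ for all }j\quad\Longrightarrow\quad\liminf_n\tfrac1n\textstyle\sum_{j\le n}Z_j\ge z\ \text{ almost surely.}\tag{1}$$

The second is that there is a deterministic two-counter machine $M$ for which it is undecidable, given $k\ge1$, whether $M$ halts from its initial label $\ell_0$ with counters $(k,0)$ [12]. We assume that $\ell_0$ is not the halting label.

## III. Problem Formulation

Fix a penalty chain $P$ and an integer *visibility range* $v\ge1$. Each state of a TS is declared *steady* or *fluctuating*. A steady state always has penalty 1. The penalties of the fluctuating states are independent copies of $P$. They start from the uniform distribution and make one step per time unit, whatever the robot does.

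On arriving at $s$, the robot incurs the current penalty of $s$. It observes the current penalties of all states reachable from $s$ by a path of weight at most $v$, including $s$ itself. A *history* is a finite run together with the observations made along it. A *strategy* maps histories to transitions. It is *offline* if it ignores the observations.

Under a fixed strategy, a history is the event that certain chains took certain values at certain times. Hence, given a history, the fluctuating penalties are independent. Each evolves by $P$ from its last observed value, or from its initial distribution if it has never been seen (compare [11]). We use this throughout.

As in [1], the mission is a formula $\phi=\varphi\wedge\mathbf{GF}\pi_{\rm sur}$ that is satisfiable in $\mathcal T$. States labeled $\pi_{\rm sur}$ are *surveillance states*, and each arrival at one completes a surveillance cycle. Let $G_n$ be the total penalty of stages $0,\dots,n$. Let $\sharp_n$ be the number of cycles by stage $n$, counting an unfinished one. The cost of a strategy $C$ is

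$$V(C)=\limsup_{n\to\infty}E\big(G_n/\sharp_n\big).$$

A strategy is *admissible* if it satisfies $\phi$ with probability 1. Let $V_{\rm on}$ be the infimum of $V$ over admissible strategies, and $V_{\rm off}$ the infimum over admissible offline strategies. Clearly $V_{\rm on}\le V_{\rm off}$.

**Problem 1** (for fixed $P$ and $v$). Given $\mathcal T$, its set of fluctuating states, and $\phi$, decide whether $V_{\rm on}<V_{\rm off}$.

## IV. Solution

We first replace the ratio $G_n/\sharp_n$ by an additive cost. For a forgetful chain only recent observations matter, and Problem 1 becomes a linear program. For any other chain, an old observation retains a small effect that determines its age. We use this effect to charge the robot whenever its waiting times deviate from a computation of $M$, and to reward it slightly when the computation halts.

Throughout, $\nu$ is an integer such that $\nu>v$, $\nu\ge|X|$, and all entries of $P^\nu$ are positive.

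### A. Net cost

Given $\theta>0$, the *net cost* of a stage is its penalty, reduced by $\theta$ at a surveillance state. The total net cost of stages $0,\dots,n$ is $K_n=G_n-\theta\sharp_n+O(1)$.

**Proposition 1.** Let $C$ be a strategy.

(a) If $\liminf K_n/n\ge0$ almost surely, then $V(C)\ge\theta$.

(b) Suppose that, after a bounded prefix, $C$ is played in rounds of bounded length. If each round contains a surveillance state and has conditional expected net cost at most some fixed negative number, then $V(C)<\theta$.

*Proof.* (a) We first show that $G_n$ grows linearly. Condition on the entire past at some stage, and let $w_{\max}$ be the largest weight. With probability bounded away from zero, all fluctuating penalties agree with each other at every time from $\nu$ to $\nu w_{\max}$ units ahead. So with at least this probability they have a common value when the $\nu$-th further transition ends.

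If that value is positive, the penalty incurred then is bounded away from zero. If it is zero, the expected penalty of the following stage is bounded away from zero, because $P^j(0,0)<1$ for $1\le j\le w_{\max}$. Applying (1) to segments of $\nu+1$ stages gives $\liminf G_n/n>0$ almost surely. Hence $\limsup\theta\sharp_n/G_n\le1$ almost surely, and Fatou's lemma gives the claim.

(b) By (1), there is $c>0$ with $\limsup K_n/n\le-c$ almost surely. Since $\sharp_n\le n+1$, we get $\limsup G_n/\sharp_n\le\theta-c$. These ratios are uniformly bounded, so the reverse Fatou lemma applies. ∎

### B. Forgetful chains

Form the product of $\mathcal T$ with a deterministic Muller automaton for $\phi$. Call a set $U$ of product states *good* if it is reachable, is the set of states of a closed walk, and satisfies the Muller condition. A run satisfies $\phi$ exactly when the product states that it visits infinitely often form a good set. Every good set contains a surveillance state.

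The offline value is a cycle ratio, as in [1], [2]. Give steady states the cost 1 and fluctuating states the cost $\mu$. Let $\theta>0$ be the least cost per surveillance visit of a simple cycle inside a good set.

An admissible offline run eventually stays in a good set, where it splits into simple cycles and a bounded remainder. Expected penalties converge geometrically to their means, so $E K_n\ge-O(1)$. Conversely, one can repeat an optimal cycle many times between tours of its good set. Thus $V_{\rm off}=\theta$, a computable rational number.

Now suppose that $P$ is forgetful. Then $\bar P-\mathbf1\bar\pi$ is nilpotent, so every row of $\bar P^\nu$ equals $\bar\pi$. The *record* of a history is its shortest suffix of weight at least $\nu$, taken in the product, with observed values replaced by their blocks.

Given the history, the current block of a fluctuating state that does not appear in the record's observations has distribution $\bar\pi$. For the other states, the record determines the distribution of the current block. The expected penalty of a state $j\ge1$ time units after it has value $x$ is $(P^{j-1}m)(x)$, which is a block function. Therefore the record and the chosen transition determine both the distribution of the next record and the expected net cost of the next stage.

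For a good set $U$, this defines a finite rational Markov decision process $\mathcal M_U$. Its states are the records whose path lies in $U$ and whose observations have positive probability under stationary penalties. Its actions are the transitions inside $U$. Write $c(\omega,a)$ for its costs and $p(\omega'\mid\omega,a)$ for its transition probabilities. Consider the following linear system in the unknown function $h$:

$$c(\omega,a)+\sum_{\omega'}p(\omega'\mid\omega,a)\,h(\omega')\ \ge\ h(\omega)\qquad\text{for all }\omega,a.\tag{2}$$

**Theorem 1.** If $P$ is forgetful, then $V_{\rm on}<V_{\rm off}$ if and only if (2) is infeasible for some good set. In particular, Problem 1 is decidable.

*Proof.* Suppose that every system (2) is feasible, and take an admissible strategy. Fix a good set $U$ and a starting stage. Apply (1) to the net cost plus the increment of $h$, for as long as the record stays in $\mathcal M_U$, and use the value 0 afterwards. Almost surely, the record stays in some $\mathcal M_U$ from some stage on. There are only countably many choices of $U$ and of the stage, so $\liminf K_n/n\ge0$ almost surely. Proposition 1(a) gives $V_{\rm on}\ge\theta$.

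Suppose that (2) is infeasible for $U$. By Farkas' lemma, $\mathcal M_U$ has a stationary state-action distribution with negative mean cost. Hence there is a record $\omega$ from which the optimal expected $n$-step cost is unbounded below as $n$ varies.

Go to a base state in $U$ and repeat the following round inside $U$.

1. Follow a fixed walk of weight at least $\nu$ that visits all of $U$ and ends at the start of the path of $\omega$. Then follow that path.
2. If the record is now $\omega$, play an optimal deterministic $n$-step policy of $\mathcal M_U$.
3. Return to the base state by a shortest path.

This strategy satisfies $\phi$ on every run. Since $P^\nu>0$, the record equals $\omega$ in step 2 with conditional probability bounded below independently of $n$. The costs of steps 1 and 3 are bounded independently of $n$. For a suitable $n$, Proposition 1(b) gives $V_{\rm on}<\theta$. ∎

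*Complexity.* A record has at most $\nu+1$ stages. For fixed $P$, $v$ and $\phi$, the procedure therefore runs in exponential time.

### C. Clocks and wagers

For the rest of Sec. IV, assume that $P$ is not forgetful. Put $Q=\bar P-\mathbf1\bar\pi$. Then $Q^n=\bar P^n-\mathbf1\bar\pi$ for $n\ge1$, and the spectral radius $\lambda$ of $Q$ lies in $(0,1)$.

Write $x\approx x'$ if the blocks of $x$ and $x'$ have the same row in $Q^\nu$. The kernels of the powers of $Q$ stabilize by the power $\nu$. Thus equivalent values have equal rows in $\bar P^n$ for all $n\ge\nu$, and inequivalent values have different rows for all $n$. Let $I$ be the set of unordered inequivalent pairs. It is nonempty.

A *group* is a set of fluctuating states $c$ with *targets* $\xi_c\in X$ whose empirical distribution is exactly $\pi$. Groups exist because $\pi$ is rational. A *register* is a union of 200 disjoint groups. It is *on target* if its values satisfy $x_c\approx\xi_c$ for all $c$.

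**Proposition 2.** Let two disjoint registers $R$ and $R'$ have been on target when last observed, respectively $a\ge\nu$ and $b\ge\nu$ time units ago. Let $x$ be the vector of their current values.

(a) Every block function $\sigma$ satisfies $E\sum_{c\in R}\sigma(x_c)=|R|\,\pi(\sigma)$.

(b) Let $F(A,B)$ be a rational polynomial in the entries of two matrices, of degree at most 200 and with no constant term. There is a rational-valued function $f$, independent of $a$ and $b$, with $Ef(x)=F(Q^a,Q^b)$. It depends only on the $\approx$-classes of the $x_c$. It has mean zero when the $x_c$ are independent with distribution $\pi$.

*Proof.* (a) The expectation is $\sum_c(P^a\sigma)(\xi_c)=|R|\,\pi(P^a\sigma)=|R|\,\pi(\sigma)$.

(b) The matrices $Q^\nu$ and $Q^{2\nu}$ have the same column space. Choose a rational matrix $W$ with $Q^{2\nu}W=Q^\nu$, and put $\Gamma=Q^\nu W$. Then $\bar\pi\Gamma=0$, and $\bar P^a\Gamma=Q^a$ for $a\ge\nu$. Equivalent values have equal rows in $\Gamma$.

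In each group, select for every block one state $c$ whose target lies in that block. Form the matrix whose row for that block is the row of $\Gamma$ at the block of $x_c$. This matrix has mean $Q^a$ for a group of $R$, mean $Q^b$ for a group of $R'$, and mean zero under stationarity. In each monomial of $F$, replace the factors by the corresponding entries of such matrices, using a different group for each factor. Independence gives the claim. ∎

We call $f$ the *estimator* of $F$.

We represent a configuration of $M$ by a pair $(\ell,d)$. Here $\ell$ is the label, and the counters are the exponents of 2 and 3 in the positive integer $d$. Each step also multiplies $d$ by 5. A step thus has the form

$$(\ell,d)\mapsto(\ell',\rho d),\qquad\rho\in\{10,\ 15,\ 5/2,\ 5/3,\ 5\},$$

where $\ell'$ and $\rho$ depend only on $\ell$ and $d\bmod6$. Note that $\rho>1$. The input $k$ is represented by $d=10^k\equiv4\pmod 6$.

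With the Frobenius norm, define

$$F_\rho(A,B)=\|A^{6\rho}-B^{6+6\rho}\|^2,\qquad F_{\rm halt}(A,B)=\|B^{100}\|^2.$$

Both have degree at most 200 and no constant term.

**Proposition 3.** The following holds for every sufficiently large integer $\Lambda$. Put $\beta(d)=\lambda^{196\Lambda d}$. For positive integers $d,d'$, evaluate the polynomials at $A=Q^{\Lambda(d+d')}$ and $B=Q^{\Lambda d'}$. Then

$$F_\rho=0\ \text{ if }d'=\rho d,\qquad F_\rho\ge\beta(d')\ \text{ if }d'\ne\rho d,\qquad0<F_{\rm halt}\le\beta(d').$$

*Proof.* Put $b=\Lambda d'$. The two powers of $Q$ in $F_\rho$ have equal exponents exactly when $d'=\rho d$. Otherwise, call the exponents $i<j$, so that $i\le96b$. The matrix $Q^i-Q^j$ has an eigenvalue of modulus at least $\lambda^i(1-\lambda)$. Hence $F_\rho\ge(1-\lambda)^2\lambda^{192b}$, which is at least $\lambda^{196b}$ for large $\Lambda$. The last claim follows from $\|Q^n\|^{1/n}\to\lambda>0$. ∎

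To use an estimator, we must make the robot disclose what it sees. For this purpose, define a *wager* on a fluctuating state $c$ to be a finite tree of steady states, called nodes. At each node the robot chooses one of finitely many options:

- *stop* and pay a rational amount;
- *visit* $c$ by a transition of weight 1, and pay its penalty plus a rational amount;
- *continue* to a child by a transition of weight 1.

Each node has exactly one visit option, so $c$ is visible from every node. The *cost* of the wager is the payment made on stopping or visiting. The penalties of the nodes themselves will be refunded.

The *value* $\psi(x)$ of a wager is its least expected cost when $c$ has value $x$ at the root. By backward induction, it is the minimum over the root's options of terms $t$, $m+t$ and $P\psi'$, where $t$ is the option's amount and $\psi'$ is the value of a child.

**Proposition 4.** There is a finite set $\mathcal W$ of wager values, all block functions of stationary mean zero, with the following property. For every $\{x,x'\}\in I$ and every $\delta\ge1$, some $\psi\in\mathcal W$ satisfies $P^\delta\psi(x)\ne P^\delta\psi(x')$.

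*Proof.* A visit option can be made irrelevant by giving it a large amount. So the wager values include $m$ and the rational constants. They are closed under $P$, under minima, and under adding rational constants. By induction, they are block functions.

Identify two elements of $X$ if all wager values agree on them, and choose values $\psi_1,\dots,\psi_n$ that separate the resulting classes. For $x_0\in X$, let $\psi=\min_j(\psi_j-\psi_j(x_0))$. For small rational $t>0$, the function

$$t^{-1}\big(\min(\psi,0)-\min(\psi,-t)\big)$$

is the indicator of $\{x:\psi_j(x)\ge\psi_j(x_0)\text{ for all }j\}$. These indicators are triangular with respect to the coordinatewise order on classes. Hence the wager values span all functions that are constant on classes.

This span contains $m$ and is invariant under $P$. So the classes form a lumping on which $m$ is constant, and they therefore coincide with the blocks. Take a finite spanning set of values and subtract their means. The resulting set $\mathcal W$ spans the block functions of mean zero. It therefore separates any two different rows of $\bar P^\delta$. ∎

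### D. Construction

We now build a system $\mathcal T_k$ for each $k\ge1$. The robot moves between *checkpoints*. At each checkpoint it observes some registers and reports their values by its choice of path. A lottery then either audits the report, or charges an estimator and possibly lets the robot go on. The constants below are chosen in the order in which they appear.

**Basic constants.** The forecast $m$ is not constant, since $P$ is not forgetful. Let $m_1<m_2$ be its two smallest values, and let $X_1=\{x:m(x)=m_1\}$. Choose a rational $\tau$ with $m_1<\tau<\min(m_2,\mu)$, and put

$$\varepsilon=\tfrac14\min\{\pi(X_1)(\tau-m_1),\ m_2-\tau\}.$$

Take three disjoint registers $R_0,R_1,R_2$. Let the integer $J\ge1$ bound the absolute values of all amounts in the wagers chosen for $\mathcal W$. Put

$$D=1+|I|\cdot|R_0\cup R_1\cup R_2|,\qquad H=3D+J+4,\qquad u=v+2.$$

There are $D$ binary strings of length $D$ with exactly one 1. Assign one of them to each pair $(c,i)$, where $c$ is a register state and $i\in I$. Assign the remaining one to *pass*.

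**Checkpoints.** Unless stated otherwise, new states are steady and are not surveillance states, and transitions have weight $u$. A *sight transition* has weight 1. A checkpoint that reads a union $R$ of registers has three parts.

1. *Preview.* This is a path $o_1,\dots,o_D$. The state $o_j$ has sight transitions to all level-$j$ coins of the checkpoint, defined in part 3. A transition of weight $\nu$ leads from $o_D$ to the *reading state*.
2. *Report.* The reading state has sight transitions to all states of $R$. For each $y\in X^R$, a separate path through $H$ surveillance states leads from the reading state to the root of a separate tree. Taking this path is called *reporting $y$*.
3. *Lottery.* Each tree is a complete binary tree with *gates* at levels $1,\dots,D$ and leaves indexed by $\{0,1\}^D$. Each gate has its own fluctuating state, called its *coin*. The gate leads directly to its 0-child. It leads to its 1-child through its coin, by a sight transition followed by a transition of weight $u-1$.

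The time from $o_1$ to the reading state is $t_1=(D-1)u+\nu$. The time from there to any leaf is $t_2=(H+1+D)u$. The time from $o_j$ to a level-$j$ gate is $t_0=t_1+(H+1)u$, independently of $j$. Define

$$q=\max_xP^{t_0}(x,X_1),\qquad\kappa=q(\tau-m_1),\qquad\alpha=q(1-q)^{D-1}.$$

Then $\pi(X_1)\le q<1$, $\kappa\ge4\varepsilon$, and $0<\alpha D\le1$.

**Audits.** Choose $\delta>t_2+\nu$ so large that $|P^\delta\psi|\le\varepsilon$ for all $\psi\in\mathcal W$. For $i=\{x,x'\}\in I$, choose $\psi_i\in\mathcal W$ such that $h_i=P^\delta\psi_i$ separates $x$ from $x'$. Let $\tau_i$ be the midpoint of $h_i(x)$ and $h_i(x')$. Let $\gamma\in(0,\varepsilon]$ be the least of the numbers $|h_i(x)-h_i(x')|/2$. For values $x,y\in X$, put

$$s_i(y,x)=\begin{cases}h_i(x)&\text{if }h_i(y)<\tau_i,\\ \tau_i&\text{otherwise,}\end{cases}\qquad\qquad\sigma(x)=\sum_{i\in I}\min\{h_i(x),\tau_i\}.$$

Each $s_i(y,x)$ is at least the corresponding term of $\sigma(x)$. Equality holds if $y\approx x$, since $h_i$ is constant on $\approx$-classes. If $y\not\approx x$, the excess for $i=\{x,y\}$ is at least $\gamma$. Thus

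$$\sum_is_i(y,x)=\sigma(x)\ \text{ if }y\approx x,\qquad\sum_is_i(y,x)\ge\sigma(x)+\gamma\ \text{ otherwise.}\tag{3}$$

**Types of checkpoint.** Each checkpoint has a function $f$ on $X^R$. There are three types.

- The *setup* checkpoint reads all three registers and has $f=0$. Its state $o_D$ also has sight transitions to all register states.
- The *input* checkpoint reads $R_1\cup R_2$ and has $f=0$. It has parity 1, label $\ell_0$ and residue 4.
- There is a *step* checkpoint for each parity $e\in\{0,1\}$, factor $\rho$, label $\ell$, and residue modulo 6. It reads $R_e\cup R_2$. Its function $f$ is the estimator of $F_\rho$, or of $F_\rho-F_{\rm halt}$ if $\ell$ is the halting label. The variable $A$ belongs to $R_e$, and $B$ belongs to $R_2$.

Put $\zeta=\gamma/6$. Choose a rational $\eta\in(0,\zeta/2]$ with $\eta|f|\le\zeta$ for all these functions. Define

$$\mathrm{fee}=\begin{cases}-\alpha|R|\min_x(P^\nu\sigma)(x)&\text{at the setup checkpoint,}\\-\alpha|R|\,\pi(\sigma)&\text{elsewhere.}\end{cases}$$

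In both cases $|\mathrm{fee}|\le\alpha D\varepsilon\le\varepsilon$.

Each leaf in the tree of a report $y$ has a *charge*.

- At the leaf $(c,i)$ with $c\in R$ and $h_i(y_c)<\tau_i$, a transition of weight $\delta-t_2$ leads to a new copy of the wager $\psi_i$ on $c$. The charge is the cost of that wager.
- At the leaf $(c,i)$ with $c\in R$ and $h_i(y_c)\ge\tau_i$, the charge is $\tau_i$.
- At the pass leaf, the charge is $\eta f(y)$.
- At all other leaves, the charge is 0.

**Connections.** The parts are joined by *links*, which are paths through new steady states, specified below. The initial state, called the *hub*, has a link to the setup checkpoint. Every state $o_D$ has a *quit* link to the hub.

In a checkpoint that does not have the halting label, the pass leaf of the report $y=\xi$ is called *accepting*. The accepting leaf of the setup checkpoint has a link to the input checkpoint.

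Every other accepting leaf has a link to state 1 of its own *ring*. A ring consists of states $1,\dots,6$, joined cyclically by links. Ring state $z$ also has a link to the step checkpoint with residue $z$ and the opposite parity. The factor and label of that checkpoint are those that $M$ prescribes for the label and residue of the checkpoint just left.

All remaining leaves without a wager, and all stop options, have links to the hub. For each transition $(s,c)$ into a register state, there is an exit link from $c$ to the hub, with first inner state $\mathit{ex}_{s,c}$. Using state names as propositions, let

$$\phi=\bigwedge_{(s,c)}\mathbf G\big((s\wedge\mathbf Xc)\Rightarrow\mathbf{XX}\,\mathit{ex}_{s,c}\big)\ \wedge\ \mathbf{GF}\pi_{\rm sur}.\tag{4}$$

**Tolls.** The *toll* of a link is the net cost of its inner states. We prescribe it as the sum of all applicable entries in the table, where $\Delta=H(\theta-1)-2D-2+\mathrm{fee}$. A *shortcut* is a sight transition taken from a preview state or a reading state.

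| Link | Contribution to its toll |
|---|---|
| enters a checkpoint | $\Delta$ of that checkpoint |
| quits a checkpoint | $-\Delta-D$ |
| leaves a leaf whose index has $j$ ones | $D\kappa-j\tau+\text{charge}$ |
| ends a wager by an option of amount $t$, after $j$ nodes | $D\kappa-\tau-j+t$ |
| leaves a register state entered by a shortcut | $D\kappa-\tau-\mu$ |
| enters the hub or a ring state | $-1$ |

Each toll is an already determined rational number plus an integer multiple of $\theta$. Let $N$ be a common denominator of these rational numbers, and set $\theta=2+1/N$.

A steady state has net cost $1$, or $-1-1/N$ if it is a surveillance state. Any toll $t\in\frac1N\mathbb Z$ is obtained from $b$ surveillance states and $t+b+b/N$ other states, where $b\ge1$ is large and $b\equiv-tN\pmod N$. So all links can be built, and each contains a surveillance state. Every cycle of the system contains a link, so every run satisfies $\mathbf{GF}\pi_{\rm sur}$.

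**Durations.** Finally, take a large even integer $\Lambda$, and give the links the following total weights.

- A link from a leaf to a ring has weight $\Lambda/2-t_2$.
- A link from a ring to a checkpoint has weight $\Lambda/2-t_1$.
- The link from the setup checkpoint to the input checkpoint has weight $10^k\Lambda-t_1-t_2$.
- Every other link has weight $\Lambda$.

We require that Proposition 3 holds, that every link takes time at least $\Lambda/3\ge\nu$, and that every transition of a link has weight greater than $v$. At every checkpoint other than the setup one, we also require

$$E\Big(\sum_{c\in R}\big(\sigma(x_c)-\pi(\sigma)\big)+\eta f(x)\Big)\ge-\zeta/2\tag{5}$$

whenever no state of $R$ has been observed for $\Lambda/3$ time units. This holds for large $\Lambda$, because the expression has mean zero under stationarity. The dependence on $k$ can be placed in a single transition.

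This completes $\mathcal T_k$. A fluctuating state is visible only from itself and from the states that have a transition of weight 1 to it.

The *wait* before a step checkpoint is the number $d$ of visits to ring states since the previous checkpoint. The wait before the input checkpoint is $d=10^k$. The residue of a checkpoint equals its wait modulo 6. If no shortcut is taken, its reading state is reached exactly $\Lambda d$ time units after the previous reading state.

### E. Correctness

A *passage* is one traversal of a checkpoint, including any wager. Its cost $Y$ consists of $\Delta$, the net costs of its states, and its closing contribution from the table. The entries $-1$ cancel the penalties of the hub and the rings. So $K_n$ is the sum of the costs of the completed passages, up to $O(1)$.

For an admissible strategy there are three kinds of passage.

- A passage that quits has $Y=0$.
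- A passage with a shortcut misses the $H$ surveillance states. It has $Y\ge\Delta-D-J\ge1$.
- Every other passage is called *regular*, and satisfies

$$Y=\mathrm{fee}+D\kappa+\sum_{\text{coins visited}}(\text{penalty}-\tau)+\text{charge}.\tag{6}$$

In a regular passage, let $x\in X^R$ be the values seen at the reading state. A wager starts $\delta$ time units later, and its register state is not observed in between. So for $c\in R$, the expected charge at the leaf $(c,i)$ is at least $s_i(y_c,x_c)$. Optimal play in the wager attains this bound.

The next proposition shows that the robot gains nothing by manipulating the lottery.

**Proposition 5.** Condition on the history up to a report in a regular passage. Assign a number $\omega(z)\in[-\varepsilon,\varepsilon]$ to each leaf $z$ of the chosen tree, and let $|z|$ be the number of ones in $z$. Every strategy satisfies

$$E\Big(D\kappa+\sum_{\text{coins visited}}(\text{penalty}-\tau)+\omega(\text{leaf reached})\Big)\ \ge\ \sum_zq^{|z|}(1-q)^{D-|z|}\omega(z).$$

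Equality holds if all previewed coins showed a maximizer of $P^{t_0}(\cdot,X_1)$ and the robot visits a coin exactly when its value at the gate lies in $X_1$.

*Proof.* Extend $\omega$ to gates by $\omega=q\omega_1+(1-q)\omega_0$, where $\omega_0$ and $\omega_1$ belong to the two children. We use backward induction, attributing $\kappa$ to each gate.

If the coin shows $x'$, the two choices are worth $\omega_0$ and $m(x')-\tau+\omega_1$. Since $|\omega_1-\omega_0|\le2\varepsilon$, the second is smaller exactly when $x'\in X_1$. The coin was last seen $t_0$ time units earlier, so this event has conditional probability $q'\le q$. The gate is therefore worth at least

$$\kappa+\omega_0+q'(m_1-\tau+\omega_1-\omega_0)\ \ge\ q\omega_1+(1-q)\omega_0.$$

Here we used that the bracket is negative and that $\kappa=q(\tau-m_1)$. Under the stated conditions, every inequality is an equality. ∎

**Proposition 6.** For every $k$, the system $\mathcal T_k$ has $V_{\rm off}=\theta$. If $M$ halts on $k$, some admissible finite-memory strategy has cost below $\theta$.

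*Proof.* Always quitting is an offline strategy of cost $\theta$. At all sufficiently late times, every fluctuating penalty has mean greater than $\tau$. By (6), a late regular passage of an offline strategy has expected cost at least $-\varepsilon+D\kappa-\varepsilon>0$. The other passages have nonnegative cost. Hence $EK_n\ge-O(1)$, and $V_{\rm off}=\theta$.

Suppose that $M$ halts on $k$, and consider the following strategy. The robot quits unless all previewed coins show a maximizer of $P^{t_0}(\cdot,X_1)$. At the setup checkpoint, it also quits unless all register states show a minimizer of $P^\nu\sigma$ at $o_D$. If it does not quit, it reports $y=x$, plays the gates as in Proposition 5, and plays wagers optimally. Its waits are the successive integers $d$ in the computation of $M$.

A round is a trip from the hub back to the hub. Rounds have bounded length, so finite memory suffices. By (3), (6) and Proposition 5, the expected cost of a passage, given the history at the decision not to quit, is

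$$\mathrm{fee}+\alpha E\Big(\sum_{c\in R}\sigma(x_c)+\eta f(x)\Big).$$

At the setup checkpoint this is zero by the choice of the fee. By Propositions 2 and 3, it is also zero at each later checkpoint except the halting one. There it is the fixed negative number $-\alpha\eta F_{\rm halt}$.

Reaching the last reading state requires a bounded number of favorable observations. Each concerns a state that has not been seen for at least $\nu$ time units. So its conditional probability in each round is bounded away from zero, and Proposition 1(b) applies. ∎

**Proposition 7.** If $M$ does not halt on $k$, then $V_{\rm on}=\theta$.

*Proof.* Fix an admissible strategy. We assign the robot a *credit* that bounds what it can still gain before it returns to the hub.

Consider a register and the last passage through a checkpoint that reads it. Call the register *spoiled* if a shortcut has been taken in or since that passage, or if it was not on target at that reading. Let $\chi(\ell,d)$ be 1 if $M$ halts from $(\ell,d)$, and 0 otherwise.

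At the start, and after a passage that leads to the hub, the credit is $\Psi=0$. After a passage that ends at an accepting leaf, it is

$$\Psi=\zeta\cdot(\text{number of spoiled registers})+\eta\,\beta(d)\,\chi(\ell,d).$$

Here $\ell$ and $d$ are the label and wait of that checkpoint, and the second term is omitted for the setup checkpoint. Thus $0\le\Psi\le4\zeta$.

Let $\Psi$ and $\Psi'$ be the credits before and after a passage. We claim that, given the history on entering the checkpoint,

$$E(Y-\Psi')\ge-\Psi.\tag{7}$$

Quitting and shortcuts from the preview give $Y-\Psi'\ge0$. So we may condition on a history in which the robot decides at $o_D$ to go to the reading state.

Let $\ell'$ and $d'$ be the label and wait of the current checkpoint. Let $n_{\rm out}$ be the number of spoiled registers outside $R$. Put

$$\Psi^+=\zeta n_{\rm out}+\eta\,\beta(d')\,\chi(\ell',d'),$$

omitting the second term at the setup checkpoint and at halting checkpoints. We first show that, given also the values $x$ seen at the reading state,

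$$E(Y-\Psi'\mid x)\ \ge\ \mathrm{fee}+\alpha\Big(\sum_{c\in R}\sigma(x_c)+\eta f(x)-\Psi^+\Big).\tag{8}$$

The right side is at most $2\varepsilon$. A shortcut gives $Y-\Psi'\ge1-4\zeta\ge2\varepsilon$, so (8) holds in that case.

Suppose instead that the robot reports $y$. The credit $\Psi_y$ that it would have after the pass leaf is then determined, and its credit after any other leaf is zero. Apply Proposition 5 with the number $s_i(y_c,x_c)$ at each leaf $(c,i)$ with $c\in R$, the number $\eta f(y)-\Psi_y$ at the pass leaf, and 0 elsewhere. These numbers lie in $[-\varepsilon,\varepsilon]$, since $5\zeta\le\varepsilon$. We obtain the lower bound

$$\mathrm{fee}+\alpha\Big(\sum_{c\in R}\sum_{i\in I}s_i(y_c,x_c)+\eta f(y)-\Psi_y\Big).$$

If $y_c\approx x_c$ for all $c$, then $f(y)=f(x)$. Also $\Psi_y\le\Psi^+$, because an accepted report then leaves the registers in $R$ unspoiled. If some $y_c\not\approx x_c$, then (3) adds at least $\gamma=6\zeta$, while $\eta f(y)-\Psi_y\ge\eta f(x)-6\zeta$. This proves (8).

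We now average (8) over $x$. There are four cases.

*Case 1: the setup checkpoint.* The registers were seen $\nu$ time units before the reading. The fee therefore makes the average nonnegative, as $f=0$ and $\Psi^+=0$.

*Case 2: any other checkpoint, with a spoiled register in $R$.* No register state was visible along the entering link, so (5) applies. Since $\Psi^+\le\zeta n_{\rm out}+\zeta/2$, the average is at least $-\alpha\zeta(n_{\rm out}+1)\ge-\Psi$.

*Case 3: the input checkpoint, with no spoiled register in $R$.* By Proposition 2(a), the terms $\sigma(x_c)$ cancel the fee. We have $f=0$, and $\chi(\ell_0,10^k)=0$ by hypothesis. The average is $-\alpha\zeta n_{\rm out}\ge-\Psi$.

*Case 4: a step checkpoint, with no spoiled register in $R$.* Let $\ell$ and $d$ be the label and wait of the previous checkpoint. The register $R_2$ was last seen $\Lambda d'$ time units before the reading. Since parities alternate, $R_e$ was last seen $\Lambda(d+d')$ time units before it. Both were then on target. By Proposition 2 and the bound $F_{\rm halt}\le\beta(d')$, the average is at least

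$$\alpha\big(\eta F_\rho-\eta\,\beta(d')\,\chi(\ell',d')-\zeta n_{\rm out}\big).$$

If $d'\ne\rho d$, then $F_\rho\ge\beta(d')$, and this is at least $-\alpha\zeta n_{\rm out}\ge-\Psi$. If $d'=\rho d$, then $(\ell',d')$ is the successor of $(\ell,d)$. In that case $\chi(\ell',d')=\chi(\ell,d)$ and $\beta(d')\le\beta(d)$, so the expression is at least $-\alpha\Psi\ge-\Psi$.

This proves (7). Apply (1) to the bounded variables $Y-\Psi'+\Psi$ of successive passages, using the value 0 for a passage that never starts. The credits telescope, and at most $n$ passages are completed by stage $n$. Hence $\liminf K_n/n\ge0$ almost surely. Proposition 1(a) gives $V_{\rm on}\ge\theta$, and Proposition 6 gives equality. ∎

**Theorem 2.** Let $P$ be a penalty chain that is not forgetful, and let $v\ge1$. There are a formula $\phi$, a rational number $\theta$, and a computable family of systems $\mathcal T_k$ that differ only in the weight of one transition, such that $V_{\rm off}=\theta$ for all $k$ and

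$$V_{\rm on}<V_{\rm off}\iff M\text{ halts on }k.$$

Together with Theorem 1, this shows that Problem 1 is decidable exactly for the forgetful penalty chains.

*Proof.* Combine Propositions 6 and 7. ∎

The formula (4) serves only to match each visit of a register state with the right exit toll. For nonsingular chains, one toll is enough.

**Theorem 3.** Every nonsingular penalty chain is not forgetful, and Theorem 2 holds for it with $\phi=\mathbf{GF}\pi_{\rm sur}$.

*Proof.* By the Cayley–Hamilton theorem, $P^{-\delta-1}$ is a polynomial in $P$ of degree less than $|X|$. So for every $\delta$, the function $x\mapsto x$ is a linear combination of the block functions $P^{\delta+j}m$ with $0\le j<|X|$. Hence all blocks are singletons, and $\bar P=P$ has no singular power. Moreover, the set

$$\mathcal W=\{P^jm-\mu:\ 0\le j<|X|\}$$

has the separation property of Proposition 4.

Carry out the construction with this set and with $J=1$. Replace the wager $P^jm-\mu$ on $c$ by a single transition of weight $\delta-t_2+j+1$ from the leaf to $c$. Give each register state just one exit link, with closing contribution $D\kappa-\tau-\mu$.

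Equation (6) then holds with the charge equal to the penalty of $c$ minus $\mu$. This charge is at least $-J$, and its conditional mean in a regular passage is $h_i(x_c)$. These are the only properties of wagers used in Sec. IV-E. There is no longer a choice of exit, so the first conjunct of (4) can be dropped. ∎

## V. Discussion

All lower bounds above apply to strategies that satisfy $\phi$ almost surely. All strategies that we construct satisfy $\phi$ on every run. So the theorems are unchanged if sure satisfaction is required.

Theorem 2 also limits synthesis. An algorithm cannot even guarantee a strict improvement over the offline optimum whenever one is available, if its output is a finite-memory controller.

**Corollary 1.** Let $P$ be a penalty chain that is not forgetful, and let $v\ge1$. No algorithm returns, on every instance, an admissible finite-memory strategy whose cost is below $V_{\rm off}$ whenever $V_{\rm on}<V_{\rm off}$. In the family $\mathcal T_k$, such a strategy exists whenever sensing helps, but no computable function of $k$ bounds the memory that it needs.

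*Proof.* A finite-memory strategy for $\mathcal T_k$, together with the penalties, forms a finite rational Markov chain. Admissibility is a reachability check in this chain. On each recurrent class, $G_n/\sharp_n$ converges boundedly to a ratio of stationary means. So the cost of the strategy is a computable rational number.

The algorithm in the statement would therefore decide whether $M$ halts on $k$. A computable memory bound would do the same by exhaustive search. Existence follows from Propositions 6 and 7. ∎

Our results concern exact comparison. The gain from sensing in $\mathcal T_k$ is extremely small, and the theorems do not rule out approximating $V_{\rm on}$ within an additive error. The construction uses directed transitions, unequal weights, steady states, and a very large though fixed number of states. We do not settle the case in which every state fluctuates, or the case of grid environments. For singular chains, we do not know whether the same dichotomy holds when the formula is restricted to $\mathbf{GF}\pi_{\rm sur}$.

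## VI. Case Study

We first consider the penalties of [1]. For a rate $r\ge1$, the penalty climbs through $0,1/r,\dots,1$. At the value 1, it stays with probability $p(s)$ and otherwise drops to 0.

Fix a rational $p\in(0,1)$. The chain with $p(s)=p$ is irreducible and aperiodic, and its determinant is $\pm(1-p)\ne0$. A state with $p(s)=1$ is steady from time $r$ on. This initial period changes $G_n$ by at most $r$. The values of such states are independent of the other penalties, so conditioning on them leaves the almost sure bound in Proposition 7 intact. Theorem 3 thus gives the following.

**Corollary 2.** In the model of [1], fix any rate $r\ge1$, any rational $p\in(0,1)$, and any visibility range $v\ge1$. It is undecidable whether a sensing strategy beats the offline optimum, even if $p(s)\in\{p,1\}$ for all states and the mission is $\mathbf{GF}\pi_{\rm sur}$.

This includes the rate $r=5$ and range $v=6$ used in the simulations of [1].

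Next, a chain with two values is either nonsingular or has equal rows. For such chains, Problem 1 is therefore decidable exactly when successive penalties are independent.

With more values, lasting dependence need not cause undecidability. Let $X=\{0,\frac12,1\}$. Take the row $(\frac14,\frac12,\frac14)$ at the value $\frac12$, and uniform rows at 0 and 1. This chain has the eigenvalue $\frac16$, so no power of it has equal rows. However, $m$ is constant. The forecast quotient has one block, and Theorem 1 applies.

Finally, the expected future penalties alone do not determine the answer. On $X=\{0,\frac13,\frac23,1\}$, take the mutually orthogonal vectors

$$a=(-3,-1,1,3),\qquad b=(1,-1,-1,1),\qquad c=(-1,3,-3,1),$$

each of which sums to zero. For $t\in\{0,\frac12\}$, define

$$P_t(x,x')=\tfrac14\Big(1+\tfrac1{20}\,c(x)a(x')+t\,b(x)b(x')\Big).$$

Both matrices are positive and doubly stochastic. Both have the forecast $m=\frac12+c/24$, and both satisfy $P_tm\equiv\frac12$. They therefore predict the same expected penalty from every value at every horizon.

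Since $m$ is injective, each chain is its own forecast quotient. The matrix $P_0^2$ has equal rows, whereas $P_{1/2}\,b=b/2$. Thus Problem 1 is decidable for $P_0$ and undecidable for $P_{1/2}$.
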